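# Nonapproximability of the Minimum Consistent DFA Problem by Context-Free Grammars, Two-Way Automata, and NFAs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I$ be a labeled sample of total length $|I|$ that is consistent with a DFA of $opt$ states. Pitt and Warmuth asked whether a small consistent hypothesis remains hard to find when it may be a context-free grammar or a two-way automaton. They also asked how much of the range of bounds $opt^\alpha|I|^\beta$, $\beta<1$, can be excluded without cryptographic assumptions.

Assuming P ≠ NP, it is shown that over a two-letter alphabet no polynomial-time algorithm finds a consistent context-free grammar of size $opt^\alpha|I|^\beta$, for any $\alpha$ and any $\beta<1/2$. When the alphabet is part of the input, no such algorithm finds a two-way nondeterministic automaton with any fixed number of states, even if two DFA states suffice.

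Assuming NP ≠ RP, three further results hold over two letters. Two-way automata with $opt^k$ states cannot be found. For NFAs, with transitions counted in the size, every $\beta<2/3$ is excluded. Finally, DFAs are not pac-learnable in terms of context-free grammars whose ambiguity is at most a fixed polynomial in the word length. Learnability in terms of NFAs or grammars of unrestricted ambiguity is left open.

Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation—*automata*; F.4.2 [**Mathematical Logic and Formal Languages**]: Grammars and Other Rewriting Systems

General Terms: Languages, Theory

Additional Key Words and Phrases: Grammatical inference, nonapproximability, Occam algorithms

## 1. Introduction

Suppose that two finite sets of words, POS and NEG, are separated by a DFA with $opt$ states. Pitt and Warmuth [17] proved that, unless P = NP, no efficient algorithm always finds a separating DFA, NFA, or regular expression of size polynomial in $opt$.

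They closed their paper with several questions, two of which concern us here. The first is whether the difficulty persists when the algorithm may output a context-free grammar (CFG) or a two-way automaton. The second concerns the weaker guarantee $opt^\alpha|I|^\beta$, where $|I|$ is the total length of the sample. An algorithm meeting this guarantee with $\beta<1$ would learn DFAs. They asked how much of this range can be excluded by worst-case assumptions.

We answer the first question and advance the second. Except in the first item, the alphabet is $\{0,1\}$.

1. If P ≠ NP and the alphabet is part of the input, then a sample consistent with a *two-state* DFA cannot be efficiently fitted by a two-way nondeterministic automaton (2NFA) with any fixed number of states. No function of $opt$ is an achievable bound (Section 3).
2. If P ≠ NP, no consistent CFG of size $opt^\alpha|I|^\beta$ can be found efficiently, for any $\alpha$ and any $\beta<1/2$. In particular, the smallest consistent CFG cannot be approximated within any polynomial (Section 4).
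3. If NP ≠ RP, the same holds for NFAs for every $\beta<2/3$, where size counts states and transitions. If $|I|$ is replaced by the number of examples, it holds for every $\beta<1$. No consistent 2NFA with $opt^k$ states can be found either (Section 6).
4. If NP ≠ RP, DFAs are not pac-learnable in terms of CFGs that have at most $\ell^a$ derivation trees for each word of length $\ell$, for any constant $a$. For these grammars every $\beta<1$ is excluded (Section 7).

These results fall short of a full answer to the second question. For unrestricted NFAs and the bound $opt^\alpha|I|^\beta$, the range $2/3\le\beta<1$ remains open, and items 3 and 4 need NP ≠ RP rather than P ≠ NP.

### 1.1. Earlier Nonapproximability Results

Gold [8] proved that finding a smallest consistent DFA is NP-hard. Angluin, as reported in [17], proved that deciding whether two states suffice is NP-hard. For alphabets that vary with the input, Pitt and Warmuth excluded the bound $opt^{(1-\epsilon)\log\log opt}$. Over two letters they excluded $opt\cdot|I|^\beta$ for $\beta<1/14$.

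Chalermsook, Laekhanukit, and Nanongkai [4] raised the exponent to $1-\epsilon$ for DFA hypotheses and to $1/2-\epsilon$ for NFA hypotheses. Their exponent $1/2$ is the best earlier one for NFAs that we know from a worst-case assumption.

Hirahara [11] proved, by a randomized reduction, that it is NP-hard to approximate the shortest consistent *program* within a subpolynomial factor; see also [12]. Kearns and Valiant [14] excluded every $\beta<1$, for all efficiently evaluable hypotheses, under cryptographic assumptions.

### 1.2. The Methods

The argument of [17] finds a loop in a small automaton and pumps it. We substitute instead, replacing part of an accepted word by something that the hypothesis cannot tell from it. In Section 3 the part is a letter. Afterwards it is an interval containing a constant fraction of the word.

Substitution shows that the hypothesis accepts *some* wrong word. That is enough for the exponent $1/2$. To pass $1/2$ we show that a small NFA accepts a *constant fraction* of the wrong words. The difficulty is that many different accepting computations might all err on the same few words. We overcome it with a distribution on which every substitution pattern has exponentially small bias, followed by approximate inclusion–exclusion.

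### 1.3. Implications for Learning

It is shown in [4] that DFAs are not pac-learnable in terms of DFAs unless NP = RP. Item 4 extends this to unambiguous automata and grammars, and to those of bounded ambiguity in the stated sense. It follows that unambiguous CFGs are not properly pac-learnable unless NP = RP.

Section 2 gives definitions. Sections 3 and 4 contain the deterministic reductions. Section 5 constructs the distribution that is used in Sections 6 and 7. Section 8 lists open problems.

## 2. Definitions

### 2.1. Representations

We follow [13] for automata and grammars. The size of a DFA or 2NFA is its number of states. A 2NFA reads its input between end markers, moves its head by $-1$, $0$, or $+1$, and accepts by leaving the right marker in a final state.

For an NFA $A$, possibly with $\lambda$-transitions, $\|A\|$ is the number of states plus the number of transitions. This is at most the length of any of the usual bit encodings of $A$.

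The size $|G|$ of a grammar is the total number of symbols in its productions. A DFA over $\{0,1\}$ with $\sigma$ states has an equivalent unambiguous right linear grammar of size at most $7\sigma$.

### 2.2. The Consistency Problem

A sample $I$ is a pair of disjoint finite sets POS and NEG. It has $card(I)$ words, of total length $|I|$. A hypothesis is *consistent* if it accepts all of POS and none of NEG.

As in [17], MIN-CON$(\mathcal A,\mathcal B)$ is the problem of finding a small consistent member of $\mathcal B$, and $opt$ is the size of the smallest consistent member of $\mathcal A$. An algorithm *achieves* a bound if, for some constant $c$, its output meets the bound whenever $opt\ge c$. A randomized algorithm must do so with probability at least $2/3$. The exponents $\alpha,\beta,k$ are nonnegative constants.

Over $\{0,1\}$ the threshold $c$ is immaterial, since the finitely many members of $\mathcal A$ of size less than $c$ can be tried first. All reductions below are analyzed for sufficiently large inputs.

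### 2.3. Rectangles

An interval $J\subseteq\{1,\dots,\ell\}$ is *balanced* if $\ell/3<|J|\le 2\ell/3$. For $w,w'\in\{0,1\}^\ell$, let $w[J\leftarrow w']$ be the word that agrees with $w'$ on $J$ and with $w$ elsewhere.

A set $Z\subseteq\{0,1\}^\ell$ is a *$J$-rectangle* if $w,w'\in Z$ implies $w[J\leftarrow w']\in Z$. Equivalently, membership in $Z$ is the conjunction of a condition on the letters inside $J$ and a condition on those outside. The rectangle is balanced if $J$ is.

**Proposition 2.1.** *Divide $\{1,\dots,\ell\}$ into six equal consecutive parts. Every balanced interval contains one part and is disjoint from another.*

PROOF. The interval is longer than two parts, so it contains one. Its complement is a prefix and a suffix of total length at least $\ell/3$. One of these contains the first or the last part. □

The next lemma is a standard tool for grammar lower bounds; see Filmus [6].

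**Lemma 2.2.** *Let $G$ be a CFG over $\{0,1\}$ and $\ell\ge2$. The words of length $\ell$ in $L(G)$ form a union of at most $(|G|+2)\ell^2$ balanced rectangles. These can be listed, and membership in each tested, in time polynomial in $|G|$ and $\ell$. A word with at most $t$ derivation trees lies in at most $2\ell t$ of them.*

PROOF. Introduce a nonterminal for each terminal and split the long productions. This leaves at most $|G|+2$ nonterminals. Then eliminate $\lambda$-productions and unit productions, obtaining a grammar $G'$ in Chomsky normal form with no further nonterminals. Every tree of $G'$ arises from a tree of $G$ by splitting, pruning, and contracting, so no word gains trees.

For a nonterminal $B$ and a balanced $J$, let $Z_{B,J}$ be the set of words having a tree in $G'$ in which a node labeled $B$ spans exactly $J$. Exchanging subtrees shows that this is a $J$-rectangle. The usual parsing algorithm tests membership in it.

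In any tree, descend from the root into the child with the longer span, until the span has length at most $2\ell/3$. That span is balanced, so the rectangles cover all generated words of length $\ell$. The last claim holds because each tree has fewer than $2\ell$ nonterminal nodes. □

### 2.4. Two Hard Problems

An instance $\Phi$ of monotone 1-in-3-SAT has $n$ variables and a nonempty set of three-element clauses. A solution makes exactly one variable of each clause true. Deciding whether a solution exists is NP-complete [18].

We also use the following theorem of Zuckerman [21], which derandomizes one of Feige and Kilian [5].

**Theorem 2.3.** *Let $0<\gamma<1/2$. Unless P = NP, no polynomial-time algorithm distinguishes $n$-vertex graphs with chromatic number $\chi\le n^\gamma$ from those with $\chi\ge n^{1-\gamma}$.*

## 3. Forcing an Unbounded Gap

In this section the alphabet is part of the input. A language *uses at most $M$ kinds of letters* if the alphabet can be partitioned into at most $M$ classes so that replacing a letter by another of its class never changes membership.

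**Theorem 3.1.** *Fix $M$. Unless P = NP, no polynomial-time algorithm distinguishes samples consistent with a two-state DFA from samples for which no consistent language uses at most $M$ kinds of letters.*

The theorem follows from Lemmas 3.2 and 3.3. Like the reductions of [17], the proof is elementary.

### 3.1. The Reduction

Let $\Phi$ have variable set $V$. For each $2^M$-tuple $C$ of clauses, with repetitions allowed, let $V_C$ be its set of variables. List the assignments $\psi_1,\dots,\psi_t$ to $V_C$ that satisfy every clause of $C$. If some list is empty, then $\Phi$ has no solution and we are done.

The alphabet consists of $V$ and one letter $a_{C,j}$ for each $C$ and each $j\le t$. For every $C$, every bit $b$, and all $v_1,\dots,v_t\in V_C$ such that $\psi_j(v_j)=b$ for all $j$, include the word

$$(v_1\,a_{C,1}\,v_1)(v_2\,a_{C,2}\,v_2)\cdots(v_t\,a_{C,t}\,v_t).$$

It is positive if $b=1$ and negative if $b=0$. The word determines $C$ and $\psi_1(v_1)$, so its label is well defined. Each $C$ contributes a constant number of words of constant length. The reduction therefore takes polynomial time.

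### 3.2. A Small Consistent Machine

**Lemma 3.2.** *If $\Phi$ has a solution $\tau$, then a two-state DFA is consistent.*

PROOF. The states are 0 and 1, with 0 initial and 1 final. A variable $v$ exchanges the states if $\tau(v)=1$. The letter $a_{C,j}$ sends both states to 0 if $\psi_j$ is the restriction of $\tau$ to $V_C$. All other letters act as the identity.

In a sample word exactly one letter $a_{C,j}$ resets the machine. After its block the state is $\tau(v_j)=\psi_j(v_j)=b$. Every later block acts as the identity. □

### 3.3. Forcing Many Kinds of Letters

**Lemma 3.3.** *If a consistent language uses at most $M$ kinds of letters, then $\Phi$ has a solution.*

PROOF. Suppose that $\Phi$ has none. At most $2^M$ assignments to $V$ are constant on each class, and each of them violates some clause. Let $C$ contain a violated clause for each of them.

No $\psi_j$ in the list for $C$ is constant on the intersection of every class with $V_C$. Otherwise it would extend to an assignment that is constant on classes and satisfies all of $C$.

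So for each $j$ there are $v_j,v_j'\in V_C$ in the same class with $\psi_j(v_j)=1$ and $\psi_j(v'_j)=0$. The word built from the $v_j$ is positive, and the word built from the $v'_j$ is negative. They differ only by replacements within classes, a contradiction. □

**Corollary 3.4.** *Unless P = NP, for no function $f$ does a polynomial-time algorithm achieve $f(opt)$ for MIN-CON(DFA, 2NFA) when the alphabet is part of the input. The same holds for grammars in Chomsky normal form, measured by their number of nonterminals.*

PROOF. In a 2NFA with at most $K$ states, a letter is characterized by its set of transitions. Hence the language uses at most $2^{3K^2}$ kinds of letters. For a normal form grammar with at most $K$ nonterminals, the bound is $2^K$.

Suppose that an algorithm achieves $f$ with threshold $c$. Add a new letter $d$ to the sample, with $d^c$ positive and $d^j$ negative for $0\le j<c$. If $\Phi$ has a solution, then now $c+1\le opt\le c+2$. Take $K\ge\max\{f(c+1),f(c+2)\}$ and $M=2^{3K^2}$. By Lemmas 3.2 and 3.3, the algorithm returns a consistent hypothesis of size at most $K$ exactly when $\Phi$ has a solution. □

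## 4. Forcing Large Context-Free Grammars

From here on the alphabet is $\{0,1\}$.

**Theorem 4.1.** *Let $\alpha\ge0$ and $\beta<1/2$. Unless P = NP, no polynomial-time algorithm achieves $opt^\alpha|I|^\beta$ for MIN-CON(DFA, CFG).*

The proof follows the two lemmas below. It uses products of coloring instances, as in [1, 4]. The examples are arranged so that every balanced node of a derivation tree separates two complete copies of the product.

### 4.1. The Reduction

Let $\Gamma$ be a graph on a set $V$ of $n$ vertices, and let $k$ be a constant. Encode each vertex $v$ by a distinct *block* $\hat v$ of $\lceil\log n\rceil$ bits. For $x\in V^k$ put

$$w_x=(\hat x_1\hat x_2\cdots\hat x_k)^6,$$

a word of length $\ell=6k\lceil\log n\rceil$.

POS consists of all the words $w_x$. NEG consists of all words $w_x[J\leftarrow w_{x'}]$ such that $J$ is balanced and $x_i$ is adjacent to $x'_i$ for some $i$.

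By Proposition 2.1, such a negative word contains a complete copy of $\hat x_1\cdots\hat x_k$ as one of its six parts, and a complete copy of $\hat x'_1\cdots\hat x'_k$ as another. Thus POS and NEG are disjoint. The sample is computable in polynomial time, and $|I|=O(n^{2k}\log^3 n)$.

### 4.2. A Small Consistent Machine

**Lemma 4.2.** $opt\le 2kn(\chi(\Gamma)+1)^k$.

PROOF. Fix an optimal coloring, and color arbitrarily the blocks that encode no vertex. The DFA stores the number of blocks read modulo $k$, the bits read of the current block, and a table of $k$ entries. Each entry is a color or is blank.

On completing a block, the DFA looks at the corresponding entry. If the entry is blank, it writes the color of the block there. If the entry holds a different color, it enters a rejecting sink. All other states accept.

Every $w_x$ is accepted. A negative word has two blocks, in the same position modulo $k$, that encode adjacent vertices. It is therefore rejected. □

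### 4.3. Forcing Polynomially Larger Grammars

**Lemma 4.3.** *Every consistent CFG $G$ satisfies*

$$(|G|+2)\,\ell^2\ \ge\ \left(\frac{\chi(\Gamma)}{1+\ln n}\right)^k.$$

PROOF. Write $ind(U)$ for the size of a largest independent subset of $U$. Choose a nonempty $U\subseteq V$ that maximizes $\rho=|U|/ind(U)$. Repeatedly removing a largest independent set colors $\Gamma$ with at most $\lceil\rho\ln n\rceil$ colors. Hence $\rho\ge\chi(\Gamma)/(1+\ln n)$.

Let $Z$ be one of the rectangles of Lemma 2.2, with interval $J$. If $w_x,w_{x'}\in Z$, then $G$ generates $w_x[J\leftarrow w_{x'}]$. By consistency, no $x_i$ is adjacent to $x'_i$.

Thus the set of $x\in U^k$ with $w_x\in Z$ projects to an independent set in each coordinate, and has at most $ind(U)^k$ elements. The rectangles cover all $|U|^k$ such words, so there are at least $\rho^k$ rectangles. □

PROOF OF THEOREM 4.1. Choose $\gamma\in(0,1/2)$ with $(\alpha+1)\gamma+2\beta<1$. Then choose $k$ so large that

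$$\alpha(\gamma k+2)+\beta(2k+1)<(1-\gamma)k-1 .$$

If $\chi(\Gamma)\le n^\gamma$, then $opt\le n^{\gamma k+2}$ and $|I|\le n^{2k+1}$. The algorithm therefore returns a consistent grammar of size less than $n^{(1-\gamma)k-1}$. If $\chi(\Gamma)\ge n^{1-\gamma}$, Lemma 4.3 shows that no such grammar exists. Theorem 2.3 gives P = NP. □

**Corollary 4.4.** *Theorem 4.1 also holds for MIN-CON(CFG, CFG), and for MIN-CON(DFA, LIN) and MIN-CON(LIN, LIN), where LIN denotes the linear grammars.*

PROOF. The smallest consistent linear grammar has size at most seven times the number of states of the smallest consistent DFA. Increasing $\alpha$ absorbs this factor. □

## 5. Hiding a Counter from Rectangles

We now construct two distributions. A small DFA tells them apart if $\Phi$ has a solution, and no balanced rectangle does otherwise. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $s$ and $r$.

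**Theorem 5.1.** *Fix an integer $s\ge3$ and an odd integer $r\ge1$. Given $\Phi$ with $n$ variables, one can sample in polynomial time from two distributions $D_0,D_1$ on $\{0,1\}^\ell$, where $\ell=O(n^{s^2+2s+3}\log n)$, with the following properties.*

(1) *If $\Phi$ has a solution, there is a DFA with $O(n^{s+3}\log n)$ states that, for each $b$, gives the answer $b$ on a word drawn from $D_b$, except with probability at most $2^rn^{-r/2}$.*

(2) *If $\Phi$ has no solution, then every balanced rectangle $Z$ satisfies $|D_1(Z)-D_0(Z)|\le2^{-R}$, where $R=\Omega(n^{s^2-s-4})$.*

### 5.1. A Technical Lemma

We need a nearly maximal gap for the weight of a solution of a binary linear system. The existence of such a gap is not our result. According to Gao's account [7], it is due to Song, following a fixed polynomial gap obtained by OpenAI with a power-sum method.

We include a proof with explicit parameters and claim no novelty for it. It combines power sums with the encoding of Parvaresh and Vardy [16], as analyzed in [10].

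**Lemma 5.2.** *For fixed $s\ge3$, one can compute from $\Phi$ in polynomial time a system $Hy=g$ over $\mathbb F_2$, with $g\neq0$ and $N=O(n^{s^2+2s+3})$ unknowns, and a number $d=O(n^{s+3})$, such that:*

(1) *if $\Phi$ has a solution, the system has a solution of weight at most $d$;*

(2) *otherwise every solution of the system has weight at least $L=n^{s^2}$.*

PROOF. Put $h=n^s$, so that $L=h^s$. Let $q$ be the least power of two exceeding $3snh$, and let $\mathbb F=\mathbb F_q$. Construct an extension $\mathbb K=\mathbb F(\theta)$ of degree $n$. In characteristic two this takes deterministic polynomial time [20]. We use the convention $0^0=1$.

*The system.* The unknowns are bits $y_{ab}(p,z)$, for $0\le a,b\le n$, $p\in\mathbb F$, and $z\in\mathbb F^s$. Thus $N=(n+1)^2q^{s+1}$. Put $d=(n+1)^2q$.

For $u=(u_0,\dots,u_{s-1})\in\{0,\dots,3h-1\}^s$, write $z^u=\prod_i z_i^{u_i}$ and $\nu(u)=\sum_i u_ih^i$. Let $M_{ab,u}\in\mathbb F[X]$ be the polynomial of degree less than $q$ such that

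$$M_{ab,u}(p)=\sum_z y_{ab}(p,z)\,z^u\qquad\text{for all }p\in\mathbb F .$$

We first require that $M_{ab,u}(\theta)$ depend on $u$ only through $\nu(u)$, and we call its value $m_{ab}(\nu(u))$. This defines $m_{ab}(j)$ for all $0\le j<3L$: write $j$ in base $h$, allowing the top digit to be as large as $3h-1$.

We further require $m_{00}(0)=1$ and, for all $j<L$ and all $a,b$:

- (E1) $m_{ab}(2j)=m_{ab}(j)^2$;
- (E2) $m_{a0}(j)=m_{0a}(j)$;
- (E3) $m_{a0}(j+1)=\sum_{b=1}^n\theta^{b-1}m_{ab}(j)$;
- (E4) for each clause $\{a,b,c\}$, both $m_{0a}(j)+m_{0b}(j)+m_{0c}(j)=m_{00}(j)$ and $m_{ab}(j)=0$.

Interpolation, evaluation, and squaring are $\mathbb F_2$-linear. So these requirements amount to polynomially many binary linear equations. The equation $m_{00}(0)=1$ makes the system inhomogeneous.

*Proof of (1).* Let $x_1,\dots,x_n$ be a solution of $\Phi$. Put $x_0=1$ and $\xi=\sum_{a=1}^n x_a\theta^{a-1}$. For $0\le i<s$, let $Q_i\in\mathbb F[X]$ have degree less than $n$ and satisfy $Q_i(\theta)=\xi^{h^i}$.

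Set $y_{ab}(p,z)=x_ax_b$ when $z=(Q_0(p),\dots,Q_{s-1}(p))$, and set it to zero otherwise. The weight is at most $d$.

The polynomial $\prod_iQ_i^{u_i}$ has degree less than $q$. Hence $M_{ab,u}=x_ax_b\prod_iQ_i^{u_i}$, and $M_{ab,u}(\theta)=x_ax_b\xi^{\nu(u)}$. All the requirements follow.

*Proof of (2).* Let $y$ be a solution of weight less than $L$. We derive a solution of $\Phi$.

Fewer than $h^s$ points $z$ occur in the support of $y$. So some nonzero polynomial $\sum_v c_vz^v$ over $\mathbb F$, with $v$ ranging over $\{0,\dots,h-1\}^s$, vanishes at all of them.

Let $j<2L$, and let $u$ be the digit vector of $j$. The entries of every $u+v$ are less than $3h$. The polynomial $\sum_vc_vM_{ab,u+v}$ vanishes on all of $\mathbb F$ and has degree less than $q$, so it is zero. Evaluating it at $\theta$ gives

$$\sum_v c_v\,m_{ab}(j+\nu(v))=0\qquad(j<2L).$$

Since $\nu$ is injective on these $v$, the polynomial $P(Y)=\sum_vc_vY^{\nu(v)}$ is nonzero and has degree less than $L$. Every sequence $m_{ab}$ obeys the recurrence with characteristic polynomial $P$ for $j<2L$. Replace each $m_{ab}$ by the infinite sequence that obeys this recurrence and has the same first $2L$ terms.

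We claim that (E1)–(E4) now hold for every $j$. In (E2)–(E4), the difference of the two sides obeys the recurrence $P$ and vanishes for $j<L$, so it vanishes identically. For (E1), let $P^{(2)}$ be $P$ with its coefficients squared. Since $P(Y)^2=P^{(2)}(Y^2)$, both sides obey the recurrence $P^{(2)}$, and the same argument applies.

Let $\Xi$ be the set of roots of $P$ in the algebraic closure of $\mathbb K$, and choose $t$ with $2^t\ge L$. Then $P$ divides $\prod_{\xi\in\Xi}(Y^{2^t}-\xi^{2^t})$. So the sequence $j\mapsto m_{ab}(2^tj)$ obeys a recurrence with the distinct roots $\xi^{2^t}$, and is a linear combination of the sequences $\xi^{2^tj}$. By (E1), $m_{ab}(2^tj)=m_{ab}(j)^{2^t}$. Taking $2^t$-th roots yields

$$m_{ab}(j)=\sum_{\xi\in\Xi}W^\xi_{ab}\,\xi^j\qquad(j\ge0)$$

for suitable coefficients $W^\xi_{ab}$.

Geometric sequences with distinct ratios are linearly independent, so we may compare coefficients. From (E1) we obtain $W^\xi_{ab}\in\{0,1\}$. As $m_{00}(0)=1$, some $\xi$ has $W^\xi_{00}=1$. Fix this $\xi$ and put $x_a=W^\xi_{0a}=W^\xi_{a0}$.

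For $a=0$, (E3) gives $\xi=\sum_bx_b\theta^{b-1}$. For general $a$, it gives $x_a\xi=\sum_bW^\xi_{ab}\theta^{b-1}$. The powers $1,\theta,\dots,\theta^{n-1}$ are linearly independent, so $W^\xi_{ab}=x_ax_b$.

By (E4), each clause has an odd number of true variables, and not all three are true. Thus $x$ is a solution of $\Phi$. □

### 5.2. The Examples

We use the linear system to share the label as a secret, and then add noise. Secret sharing was used to prove hardness of learning in [11]. Noisy codewords were used to hide a bit behind an NP statement in [2].

Let $\eta$ be a power of $1/2$ with $1/(2dn)<\eta\le1/(dn)$. A word of $D_b$ is generated as follows.

1. Independently for $i=1,\dots,r$, choose $\rho_i$ uniformly subject to $g\cdot\rho_i=b$. Choose $e_i\in\mathbb F_2^N$ with independent entries, each equal to 1 with probability $\eta$. Put $z_i=H^T\rho_i+e_i$ and $z=(z_1,\dots,z_r)$.
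2. Choose six *shares* $z^1,\dots,z^6\in\mathbb F_2^{Nr}$ uniformly subject to $z^1+\dots+z^6=z$.
3. Write the shares one after another. Each share is written as $N$ records. Record $j$ consists of the address $j$, in $\lceil\log N\rceil$ bits, followed by the $j$th coordinates of the $r$ vectors of the share.

The length is $\ell=6N(\lceil\log N\rceil+r)$.

### 5.3. A Small Counter Machine

PROOF OF THEOREM 5.1(1). Let $Hy=g$, with $y$ of weight at most $d$. The DFA keeps $r$ counters modulo 2. It uses a trie to recognize the addresses in the support of $y$, and adds the data bits of those records to the counters. It accepts if a majority of the counters equal 1. This takes $O(2^r(d\log N+dr))$ states, as required.

At the end of the word, counter $i$ holds

$$y\cdot z_i=g\cdot\rho_i+y\cdot e_i=b+y\cdot e_i .$$

The counters err independently, each with probability at most $d\eta\le1/n$. A majority of them err with probability at most $2^rn^{-r/2}$. □

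### 5.4. Forcing Small Bias

PROOF OF THEOREM 5.1(2). For $y=(y_1,\dots,y_r)\in\mathbb F_2^{Nr}$, let $\phi_b(y)$ be the expectation of $(-1)^{y\cdot z}$ under the label $b$. Then

$$\phi_b(y)=\prod_{i=1}^r\kappa_b(y_i)\,(1-2\eta)^{\mathrm{wt}(y_i)},$$

where $\kappa_b(y_i)$ is $1$ if $Hy_i=0$, is $(-1)^b$ if $Hy_i=g$, and is $0$ otherwise.

Hence $\phi_0(y)=\phi_1(y)$ unless some $y_i$ solves the system. By Lemma 5.2, such a $y_i$ has weight at least $L$. With $R=\eta L=\Omega(n^{s^2-s-4})$, we have for all $y$

$$|\phi_1(y)-\phi_0(y)|\le2\exp(-2R)\le2^{-R}.$$

Let $Z$ be a $J$-rectangle with $J$ balanced. By Proposition 2.1, one share lies inside $J$ and another lies outside. Condition on the remaining four shares, which are uniform and independent of $b$ and $z$.

The inside share is then a uniform vector $u$ independent of $z$. The outside share is $u+z$ plus a constant. So the indicator of $Z$ has the form $F(u)F'(u+z)$, where $F$ and $F'$ take values in $\{0,1\}$. Its expectation is

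$$\sum_y\hat F(y)\hat F'(y)\,\phi_b(y).$$

By the Cauchy–Schwarz inequality and Parseval's identity, $\sum_y|\hat F(y)\hat F'(y)|\le1$. The two conditional expectations therefore differ by at most $2^{-R}$. Averaging over the four fixed shares completes the proof. □

Let $D$ denote the distribution of $(w,b)$, where $b$ is a uniform bit and $w$ is drawn from $D_b$. The *error* of a hypothesis is the probability under $D$ that its answer on $w$ is not $b$.

## 6. Forcing Large NFAs and Two-Way Automata

**Theorem 6.1.** *Let $\alpha\ge0$. Unless NP = RP, no randomized polynomial-time algorithm for MIN-CON(DFA, NFA) achieves either of the following:*

(1) *$\|A\|\le opt^\alpha|I|^\beta$ with $\beta<2/3$;*

(2) *$\|A\|\le opt^\alpha card(I)^\beta$ with $\beta<1$.*

**Theorem 6.2.** *Unless NP = RP, for no $k$ does a randomized polynomial-time algorithm achieve $opt^k$ for MIN-CON(DFA, 2NFA) over $\{0,1\}$.*

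Both theorems follow by sampling, once small hypotheses are known to have constant error. For NFAs we use the approximate inclusion–exclusion of Linial and Nisan [15].

**Lemma 6.3.** *Let $T=n^{2s^2-2s-9}$. If $\Phi$ has no solution, then every NFA with at most $T$ states has error at least $1/3$.*

PROOF. Call a state *active* for $w$ if the first half of $w$ can lead to it from the initial state, and the second half can lead from it to a final state. Let $f(w)\le T$ be the number of active states. The NFA accepts $w$ exactly when $f(w)\ge1$.

Let $\Delta=\lceil3\sqrt T\rceil$, and let $C_\Delta$ be the Chebyshev polynomial of degree $\Delta$. Put

$$p(t)=1-\frac{C_\Delta\bigl((T+1-2t)/(T-1)\bigr)}{C_\Delta\bigl((T+1)/(T-1)\bigr)} .$$

For $1\le t\le T$ the numerator has absolute value at most 1. Since $C_\Delta(1+x)\ge1+\Delta^2x$ for $x\ge0$, the denominator exceeds 10. Thus $p(0)=0$, and $|p(t)-1|\le1/10$ for $1\le t\le T$.

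Write $p(t)=\sum_{i=1}^\Delta c_i\binom ti$. The coefficient $c_i$ is the $i$th finite difference of $p$ at zero. As $\Delta\le T$, we have $|c_i|\le2^{i+1}$.

Now $\binom{f(w)}i$ counts the sets of $i$ states that are all active for $w$. For a fixed set of states, the words for which all of them are active form a balanced rectangle. By Theorem 5.1(2),

$$\bigl|\mathbf E_{D_1}p(f)-\mathbf E_{D_0}p(f)\bigr|\le\sum_{i=1}^\Delta2^{i+1}T^i\,2^{-R}\le2(2T+1)^\Delta\,2^{-R}.$$

This tends to zero, because $\Delta\log T=O(n^{s^2-s-9/2}\log n)=o(R)$.

The value $p(f(w))$ is always within $1/10$ of the indicator of acceptance. So the acceptance probabilities under $D_1$ and $D_0$ differ by at most $1/5+o(1)\le1/3$. The error is therefore at least $1/2-1/6=1/3$. □

**Lemma 6.4.** *Let $S=\lfloor n^{(s^2-s-5)/2}\rfloor$. If $\Phi$ has no solution, then every 2NFA with at most $S$ states has error at least $1/3$.*

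PROOF. Following Shepherdson [19], summarize the first half of a word by two items. The first is the set of states in which the head can first leave that half to the right. The second is the relation between the states in which the head reenters it and those in which it can next leave.

There are at most $2^{S^2+S}$ summaries, and acceptance depends only on the summary and the second half. The accepted words of length $\ell$ are thus a disjoint union of at most $2^{S^2+S}$ balanced rectangles. The two acceptance probabilities differ by at most $2^{S^2+S-R}=o(1)$. □

PROOF OF THEOREM 6.1. Draw $m=nT$ examples from $D$. For large $n$,

$$card(I)\le m=n^{2s^2-2s-8},\qquad |I|\le m\ell\le n^{3s^2}.$$

Choose $s$ so large that

$$\alpha(s+4)+3\beta s^2<2s^2-2s-9$$

in case (1), or

$$\alpha(s+4)+\beta(2s^2-2s-8)<2s^2-2s-9$$

in case (2). Then choose an odd $r$ such that $m\,2^rn^{-r/2}=o(1)$.

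Reject $\Phi$ if some word received both labels. Otherwise run the supposed algorithm on the sample, and accept $\Phi$ if it returns a consistent NFA with $\|A\|\le T$.

Suppose that $\Phi$ has a solution. With probability $1-o(1)$ the DFA of Theorem 5.1 is consistent, so $opt\le n^{s+4}$. By the choice of $s$, we accept with probability at least $2/3-o(1)$.

Suppose that $\Phi$ has no solution. There are $2^{O(T\log T)}$ NFAs with $\|A\|\le T$. By Lemma 6.3, each is consistent with probability at most $(2/3)^{nT}$. So we accept with probability $o(1)$.

Hence NP ⊆ BPP, which implies NP = RP. □

PROOF OF THEOREM 6.2. Choose $s$ with $k(s+4)<(s^2-s-5)/2$, and repeat the preceding proof with $m=nS^2$. There are $2^{O(S^2)}$ 2NFAs with at most $S$ states, and Lemma 6.4 replaces Lemma 6.3. □

## 7. Approximability and Learnability

A pac-learner for DFAs receives a bound $\sigma$ on the number of states of the target, the word length $\ell$, an accuracy $\delta$, and random examples labeled by the target. It runs in time polynomial in $\sigma$, $\ell$, and $1/\delta$. With probability at least $2/3$ it outputs a hypothesis that disagrees with the target with probability at most $\delta$.

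For a constant $a\ge0$, let $\mathrm{CFG}_a$ be the class of grammars that have at most $\ell^a$ derivation trees for each word of each length $\ell\ge2$. The exponent is the same for the whole class. The class $\mathrm{CFG}_0$ contains all unambiguous grammars.

**Theorem 7.1.** *For every $a$, DFAs over $\{0,1\}$ are not pac-learnable in terms of $\mathrm{CFG}_a$ unless NP = RP.*

PROOF. Use Theorem 5.1 with $s=3$, so that $R=\Omega(n^2)$. Put $\delta=1/(32\ell^{a+1})$.

For every fixed $r$ and large $n$, both $\ell$ and the number of states of the DFA are at most $\sigma=n^{19}$. The learner therefore runs for at most $n^c$ steps, where $c$ does not depend on $r$. Choose an odd $r$ so large that $2^rn^{-r/2}$ is both $o(n^{-c})$ and at most $\delta$.

Run the learner on examples from $D$ for at most $n^c$ steps. Reject $\Phi$ unless it outputs a grammar $G$. Let $Z_1,\dots,Z_t$ be the rectangles of Lemma 2.2 for $G$, and reject if there are none. By sampling, estimate every difference $D_1(Z_i)-D_0(Z_i)$ to within $1/(8t)$. This takes polynomial time and fails with probability $o(1)$. Accept $\Phi$ if some estimate is at least $1/(4t)$.

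Suppose that $\Phi$ has no solution. Every difference is at most $2^{-R}<1/(8t)$, whatever grammar was output. So we accept with probability $o(1)$.

Suppose that $\Phi$ has a solution. With probability $1-o(1)$, all the labels given to the learner agree with the DFA. So with probability at least $2/3-o(1)$, the grammar $G$ lies in $\mathrm{CFG}_a$ and has error at most $2\delta$ under $D$.

Let $f(w)$ count the rectangles that contain $w$. By Lemma 2.2, $f$ vanishes outside $L(G)$, and $1\le f\le2\ell^{a+1}$ on $L(G)$. Consequently

$$\mathbf E_{D_1}f\ge1-4\delta\ge\frac78,\qquad \mathbf E_{D_0}f\le2\ell^{a+1}\cdot4\delta=\frac14 .$$

Some rectangle therefore has $D_1(Z_i)-D_0(Z_i)\ge1/(2t)$, and we accept unless the estimates fail. Again NP ⊆ BPP, and so NP = RP. □

**Corollary 7.2.** *Unless NP = RP:*

(1) *no randomized polynomial-time algorithm achieves $opt^\alpha|I|^\beta$ for MIN-CON(DFA, $\mathrm{CFG}_a$), for any $a$, any $\alpha$, and any $\beta<1$;*

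(2) *unambiguous CFGs are not pac-learnable in terms of unambiguous CFGs.*

PROOF. For (1), apply the algorithm to $m$ random examples. Its output has size $O(\sigma^\alpha(m\ell)^\beta)$, and so has a description of $O(\sigma^\alpha(m\ell)^\beta\log(\sigma m\ell))$ bits. Since $\beta<1$, Occam's razor [3] makes it a pac-learner for a polynomial choice of $m$.

For (2), recall that every DFA has an equivalent unambiguous grammar of linear size. □

## 8. Conclusion

Allowing context-free grammars or two-way automata as hypotheses does not make the minimum consistent DFA problem approximable within a polynomial. For grammars, and for two-way automata over varying alphabets, this needs only P ≠ NP. For two-way automata over two letters, our proof needs NP ≠ RP.

The main problem left open is the one that motivated [17] and was raised again in [4]. Does NP ≠ RP imply that DFAs are not pac-learnable in terms of arbitrary NFAs?

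Our two arguments control the overlap among accepting computations in different ways. Theorem 7.1 assumes a bound on the overlap. Lemma 6.3 assumes none, but applies only when the number of states is less than about $\ell^2$. To remove both restrictions, one would have to show that no union of polynomially many rectangles arising from an NFA approximates a hard distribution. This resembles the problem of proving lower bounds for Arthur–Merlin communication [9].

Two smaller questions also remain. Can Theorem 4.1 be extended beyond $\beta=1/2$ for grammars of unrestricted ambiguity? Can Theorems 6.1 and 6.2 be proved from P ≠ NP alone?
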